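# Instance-wise Convergence of the Barzilai and Borwein Gradient Method: Comparison with the Best Constant Steplength on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Raydan proved that the Barzilai and Borwein method converges on every strictly convex quadratic. The sharpest general rates obtained since then are worst-case bounds, determined by the two ends of the spectrum. We prove a bound that adapts to the individual problem and starting point.

Consider a convex quadratic with a bounded Hessian and a minimizer, in finite or infinite dimension. Use either Barzilai and Borwein rule, with the first steplength equal to the second. For every $k\ge2$, the smallest error among $x_0,\dots,x_k$ is at most an absolute constant times the error left by $k$ gradient steps with the best constant steplength, chosen in hindsight. The error may be the distance to the solution, the objective gap or the norm of the gradient. The constant given by our proof is very large, but it depends on nothing.

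In one particular norm the bound holds for the last iterate. For a uniformly positive definite Hessian it holds for the last iterate in the other norms as well, with an extra power of the condition number that cannot be lowered. We also give a version for an arbitrary positive first steplength.

## Chapter 1. Introduction

This paper concerns the speed of the Barzilai and Borwein gradient method [3] on the problem
$$\min_x\ f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle ,$$
where $A$ is symmetric and positive semidefinite and a minimizer $x_*$ exists. The method is used in its original form, without line search or safeguard.

For a positive definite matrix, convergence from every starting point is the main theorem of Raydan's thesis [9, Theorem 4.1]; see also [10]. Dai and Liao [5] showed that the convergence is R-linear, and Azmi and Kunisch [2] extended this to Hilbert space. Li and Sun [7] obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number.

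The closest earlier result is due to Yang and Yuan [11]. They proved that the asymptotic factor is at most $(\kappa-1)/(\kappa+1)$, where $\kappa$ may be computed from the part of the spectrum present in the initial gradient. When the first two steplengths agree, they also proved $\|\nabla f(x_k)\|\le C(A,\gamma)\gamma^k\|\nabla f(x_0)\|$ for every $\gamma>(\kappa-1)/(\kappa+1)$. Their factor is attained, so the worst-case rate is settled. Li, Jiang and Hong [6] showed that superlinear convergence fails on open sets of problems in every dimension from four on.

The factor $(\kappa-1)/(\kappa+1)$ is also the worst-case factor of the best constant steplength. Equal worst cases say little about a given problem. If the initial error lies mostly in a small part of the spectrum, a steplength tuned to that error can be far faster than the worst-case bound. If the spectrum reaches down to zero, that bound gives no information at all.

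We prove that such tuning never gains more than a fixed factor in the error. Let $e_j=x_*-x_j$, and suppose that the first two steplengths agree. Then, for both Barzilai and Borwein rules and all $k\ge2$,
$$\min_{0\le j\le k}\|e_j\|\ \le\ C\,\inf_{h>0}\|(I-hA)^ke_0\| . \tag{1.1}$$
The same inequality holds for objective gaps and for gradient norms. The constant $C$ is absolute, and both sides use the same number of iterations. The steplength $h$ may depend on $A$, $x_0$ and $k$, and it need not lie in the stable range. The full statement, Theorem 4.1, also treats the last iterate and an arbitrary first steplength. It contains Raydan's theorem and the bounds of [11] just quoted.

Comparisons with the best fixed steplength are known for other algorithms, based on online learning; see Chu, Gao, Ye and Udell [4]. There the fixed steplength is evaluated along the iterates of the learning algorithm, and a regret term appears. In (1.1) the competitor follows its own trajectory.

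Chapter 2 describes the method in terms of spectral measures. Chapter 3 makes a first comparison, limited to one norm and to steplengths $h\le1/\|A\|$. Chapter 4 proves the main theorem. Chapter 5 derives rates from it and shows by examples which of its features cannot be improved. Chapter 6 lists what remains open.

## Chapter 2. The Barzilai and Borwein Method

Let $A\ne0$ be a bounded, self-adjoint, positive semidefinite operator on a real Hilbert space, which may have finite dimension. Put $L=\|A\|$, and assume that $b$ is in the range of $A$. Let $x_*$ be the minimizer nearest to $x_0$, and write
$$e_k=x_*-x_k,\qquad g_k=\nabla f(x_k)=-Ae_k .$$

**Algorithm 2.1 (Barzilai and Borwein method).** Choose $x_0$, $\alpha_0>0$ and $p\in\{0,1\}$. For $k=0,1,\dots$, as long as $g_k\neq0$:

1. Set $x_{k+1}=x_k-t_kg_k$, where $t_k=1/\alpha_k$.
2. Set $\alpha_{k+1}=\langle g_k,A^{p+1}g_k\rangle/\langle g_k,A^pg_k\rangle$.

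The value $p=0$ gives the long steplength of [3], and $p=1$ gives the short one. The number $\alpha_1$ depends only on $g_0$. As in [11], we call the start *matched* if $\alpha_0=\alpha_1$. The first step then minimizes $f$ (for $p=0$) or $\|\nabla f\|$ (for $p=1$) along the gradient direction.

If $g_j=0$, then $e_j=0$, and we set all later iterates equal to $x_j$. Our bounds at an index $k\ge j$ are then trivial. In the proofs we therefore assume that this has not happened.

Each $e_k$ is orthogonal to $\ker A$, so its spectral measure $\sigma_k$ is carried by $(0,L]$. For a matrix, $\sigma_k$ gives each eigenvalue the squared norm of the corresponding component of $e_k$. We use the norms $\|e\|_q=\|A^{q/2}e\|$, so that $\|e_k\|_q^2=\int\lambda^q\,d\sigma_k$. In particular,
$$\|e_k\|_0=\|x_k-x_*\|,\qquad \|e_k\|_1^2=2\big(f(x_k)-f(x_*)\big),\qquad \|e_k\|_2=\|g_k\| .$$

Throughout the paper we assume
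$$p-1\le q\le p+2,\qquad \|e_0\|_q<\infty, \tag{2.1}$$
and we put $r=p+2-q\in[0,3]$. For both rules this range includes $q=0,1,2$. The finiteness condition is automatic if $q\ge0$ or if the dimension is finite.

For a finite measure $\nu\ne0$, we write $|\nu|$ for its total mass and call $|\nu|^{-1}\int\lambda\,d\nu$ its mean.

**Lemma 2.1.** Let $d\nu_k=\lambda^{p+2}d\sigma_k$. Then:

1. $d\nu_{k+1}=(1-t_k\lambda)^2\,d\nu_k$.
2. $\alpha_{k+1}$ is the mean of $\nu_k$. In particular, $t_{k+1}\ge1/L$.
3. $\|P(A)e_k\|_q^2=\int\lambda^{-r}P(\lambda)^2\,d\nu_k$ for every polynomial $P$.

**Proof.** Apply the spectral theorem, using $e_{k+1}=(I-t_kA)e_k$ and $g_k=-Ae_k$. □

The description of a gradient method by measures goes back to Akaike [1]. It is used for Algorithm 2.1 in [2, 11], and the reduction of both rules to one recursion appears in [11, Lemma 1].

## Chapter 3. Relationship to the Constant Steplength Method

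After $k$ gradient steps of length $h$ from $x_0$, the error has norm
$$E_k(h)=\|(I-hA)^ke_0\|_q .$$
In this chapter we compare $\|e_k\|_q$ with $E_k(h)$ when $q=p-1$ and $h\le1/L$. The case $h=0$ will be needed later, to pass from the best iterate to the last one. We begin with a form of Chebyshev's association inequality.

**Lemma 3.1.** Let $\nu$ be a finite measure on $(0,L]$ with mean $m$. If $\varphi$ is nonincreasing and $\nu$-integrable, then $\int\varphi(\lambda)(1-\lambda/m)\,d\nu\ge0$.

**Proof.** The integral equals $\int(\varphi(\lambda)-\varphi(m))(1-\lambda/m)\,d\nu$, whose integrand is nonnegative. □

**Lemma 3.2.** Let $q=p-1$, $0\le h\le1/L$ and $t_0\ge h$. With $u=1-h\lambda$ and $v_j=1-t_j\lambda$, define for integers $j,N\ge0$
$$V_{j,N}=\int\lambda^{-3}u^{2N}\,(u^2-uv_j+v_j^2)\,d\nu_j .$$
Then:

1. $V_{j+1,N-1}\le V_{j,N}$ for $N\ge1$.
2. $\|e_{j+1}\|_q^2\le V_{j,0}$.
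3. If the start is matched, $V_{0,N}\le E_{N+1}(h)^2$.

**Proof.** Put $X=u-v_j=(t_j-h)\lambda$ and $Y=u-v_{j+1}=(t_{j+1}-h)\lambda$. The functions $u$, $X$ and $Y$ are nonnegative on $(0,L]$. Expanding gives
$$\begin{aligned}
u^2(u^2-uv_j+v_j^2)-v_j^2(u^2-uv_{j+1}+v_{j+1}^2)&=u^3X+(u-X)^2Yv_{j+1}\\
&=uX(v_{j+1}^2+Y^2)+Y(u^2+X^2)v_{j+1}.
\end{aligned}$$
The first term of the last line is nonnegative. Hence
$$V_{j,N}-V_{j+1,N-1}\ge(t_{j+1}-h)\int u^{2N-2}\Big[\big(\lambda^{-1}-h\big)^2+(t_j-h)^2\Big]v_{j+1}\,d\nu_j .$$
The function that multiplies $v_{j+1}$ is nonincreasing on $(0,L]$, and $1/t_{j+1}$ is the mean of $\nu_j$. Lemma 3.1 gives claim 1.

Claim 2 follows from $u^2-uv_j+v_j^2=v_j^2+uX\ge v_j^2$. For claim 3, we have
$$E_{N+1}(h)^2-V_{0,N}=(t_0-h)\int\lambda^{-2}u^{2N}v_0\,d\nu_0 .$$
With a matched start, $1/t_0$ is the mean of $\nu_0$, and Lemma 3.1 applies again. □

For $h=0$ and $p=1$, the quantity $V_{j,N}$ equals $\|e_{j+1}\|^2+2t_j(f(x_j)-f(x_*))$. Energies of a similar shape are used for safeguarded steplengths by Malitsky and Mishchenko [8] and by Zhou, Ma and Yang [13].

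A matched start has $t_0\ge1/L$. Chaining the three claims therefore gives
$$\|e_k\|_{p-1}\le\|(I-hA)^ke_0\|_{p-1}\qquad(\text{matched start},\ 0\le h\le1/L). \tag{3.1}$$
For any start, claims 1 and 2 with $h=0$ give
$$\|e_k\|_{p-1}^2\le\int\lambda^{-3}(1+t_j^2\lambda^2)\,d\nu_j\qquad(0\le j<k). \tag{3.2}$$

This argument depends on the weight $\lambda^{-3}$ and on the signs of $u$, $X$ and $Y$. For the best constant steplength, all three functions can take negative values. Example 5.3 will show that (3.1) can then fail.

## Chapter 4. Convergence Analysis for Arbitrary Constant Steplengths

We pass from the constant steplength method to Algorithm 2.1 one step at a time. At stage $j$ we consider a hybrid method. It takes the steps $t_0,\dots,t_j$ and spends its remaining iterations on a constant steplength $h_j$. We then replace one constant step by $t_{j+1}$ and retune the others. We will show that the relative losses in these exchanges are summable. When an exchange is not available, the current iterate is already accurate enough.

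Retuning trades growth at one end of the spectrum against decay at the other. Yang and Yuan [11, 12] make such a trade for the two extreme components by means of a fixed geometric mean. Here it must be made for the whole spectral measure at once.

In this chapter, $c$ and $C$ denote positive absolute constants whose values may change from line to line. In particular, they do not depend on $r\in[0,3]$.

### 4.1 The Comparison Functional

Let $\nu\ne0$ be a finite measure on $(0,\infty)$ with bounded support and $\int\lambda^{-r}d\nu<\infty$. Let $m$ be its mean. For $h>0$, define
$$w_{t,h}(\lambda)=\max\big\{|1-t\lambda|,\ \tfrac14|1-h\lambda|\big\}^2\quad(t>0),\qquad w_{0,h}\equiv1 .$$
For integers $N\ge0$, put
$$J_N(\nu,t,h)=\int\lambda^{-r}(1-h\lambda)^{2N}w_{t,h}\,d\nu .$$

The number $t$ stands for a steplength that has been computed but not yet used, and $t=0$ means that there is none. Mass near $1/t$ is removed by that step, but it still influences the following steplength. The second entry of the maximum keeps this mass in the functional.

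For an integer $n\ge0$ and a new constant steplength $h'>0$, put
$$\Gamma(\lambda)=(1-h'\lambda)^{2n}\,w_{1/m,\,h'}(\lambda).$$
We look for $h'$, and a small $\delta\ge0$, such that
$$\int\lambda^{-r}w_{t,h}\,\Gamma\,d\nu\le(1+\delta)\,J_{n+1}(\nu,t,h)\qquad\text{and}\qquad\frac1{mh'}\le64(n+1). \tag{4.1}$$

The substitution $(\lambda,m,t,h')\mapsto(h\lambda,hm,t/h,h'/h)$ multiplies both integrals in (4.1) by the same factor. So **in the proofs of the lemmas of this chapter we take $h=1$**, and we write
$$u=1-\lambda,\qquad u'=1-h'\lambda,\qquad v'=1-\lambda/m,\qquad w=w_{t,1}.$$
Thus $\Gamma=(u')^{2n}\max\{|v'|,|u'|/4\}^2$.

**Lemma 4.1.** Let $h=1$, $t\ge0$ and $\beta=\min\{|t-1|,1\}$. Then:

1. $w\le2(1+t^2\lambda^2)$ for $\lambda\le2$, and $w\ge c(1+t^2\lambda^2)$ for $\lambda\le1/16$.
2. $c(u^2+\beta^2)\le w\le C(1+t^2)(u^2+\beta^2)$ for $\lambda\le6$.

**Proof.** If $t=0$, then $w=\beta=1$ and both claims are clear. Let $t>0$, so that $|u|\le4\sqrt w$ and $|1-t\lambda|\le\sqrt w$.

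For $\lambda\le2$ we have $\sqrt w\le1+t\lambda$. For $\lambda\le1/16$ we have $\sqrt w\ge15/64$ and $t\lambda\le1+\sqrt w$. This proves claim 1.

For claim 2, write $1-t\lambda=u-(t-1)\lambda$. Since $|t-1|\le(1+t)\beta$, we obtain $\sqrt w\le|u|+6(1+t)\beta$, which gives the upper bound. If $|u|\ge1/2$, then $\beta\le2|u|\le8\sqrt w$. If $|u|<1/2$, then $\lambda>1/2$, so $\beta\le2|t-1|\lambda\le10\sqrt w$. Together with $|u|\le4\sqrt w$, this gives the lower bound. □

### 4.2 Exchanging a Step of Moderate Length

The first exchange lemma applies when the new steplength $1/m$ is at most $32h$. Its loss is exponentially small in the number of remaining iterations.

**Lemma 4.2.** Let $\rho=128/129$. Suppose that $hm\ge1/32$, and that $t>0$ or $n\ge1$. Then (4.1) holds for some $h'>0$ with
$$\delta=C\big(1+(t/h)^2\big)\rho^{\,n}.$$

**Proof.** If $m=1$, take $h'=1$; then $\Gamma=u^{2n+2}$ and there is nothing more to prove. Otherwise put
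$$\xi=|u|,\qquad d=\min\{|1-m|,5\}>0,\qquad \theta=1/m-1\in(-1,31].$$
Then $v'=u-\theta\lambda$. Also $|\theta|\le32d$, because $|\theta|=|1-m|/m$ and because $|\theta|<1$ when $d=5$.

*Step 1: a pointwise estimate.* We find $h'\ge1/2$ and a set
$$D\subset\{\lambda\in[1/32,5]:\ \xi\le\rho d\} \tag{4.2}$$
such that
$$\Gamma\le(1+C\rho^n)\,u^{2n+2}\ \text{ off }D,\qquad \Gamma\le C(\rho d)^{2n+2}\ \text{ on }D. \tag{4.3}$$
The bound $h'\ge1/2$ gives the second part of (4.1).

Suppose first that $n<128$. Take $h'=1$ and $D=\{\xi\le d/10\}$, which satisfies (4.2). For every $\lambda$,
$$|v'|\le\xi+|\theta|(1+\xi)\le32(\xi+d).$$
So $\Gamma\le Cu^{2n+2}$ off $D$, and $\Gamma\le Cd^{2n+2}$ on $D$. Since $n$ is bounded, (4.3) follows.

Now let $n\ge128$. Take $h'=1-\theta/n\ge1/2$. This choice preserves the sum of the steplengths, since $nh'+1/m=n+1$. For $\lambda\ne1$ put $y=\theta\lambda/u$. Then $u'=u(1+y/n)$ and $v'=u(1-y)$. For $-n\le y\le5/4$ we have
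$$(1+y/n)^n|1-y|\le \exp(y)\,|1-y|\le1,\qquad \tfrac14(1+y/n)^{n+1}\le\tfrac14\exp\big(\tfrac54\cdot\tfrac{129}{128}\big)<1 .$$
Hence $\Gamma\le u^{2n+2}$ off the set
$$D=\{1\}\cup\{\lambda:\ y<-n\}\cup\{\lambda:\ y>5/4\}.$$

We check (4.2). The point $\lambda=1$ clearly satisfies it. If $y>5/4$, then $u$ and $v'$ have opposite signs, so $\lambda$ lies between $1$ and $m$. There are three cases.

- Let $y<-n$. Then $\xi<|\theta|(1+\xi)/n$. So $\xi\le2|\theta|/n\le\min\{d/2,1/2\}$.
- Let $y>5/4$ and $m>1$. Then $1<\lambda<m$ and $\xi<\frac45|\theta|\lambda$. Here $|\theta|\lambda\le m-1$ and $|\theta|\lambda\le1+\xi$. So $\xi<\frac45(m-1)$ and $\xi<4$. This gives $\xi<\frac45d$ and $\lambda<5$.
- Let $y>5/4$ and $m<1$. Then $1/32\le m<\lambda<1$ and $\theta(1-\xi)>\frac54\xi$. Since $d=\theta/(1+\theta)$ and $\theta\le31$,
$$\xi<\frac{\theta}{\theta+5/4}=\frac{\theta+1}{\theta+5/4}\,d\le\rho d .$$

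Thus (4.2) holds. On $D$ we have $|\theta|\lambda\le160d$, and therefore
$$|u'|\le\rho d\Big(1+\frac{160}{\rho n}\Big),\qquad |v'|\le161d .$$
Since $(1+160/(\rho n))^{2n+2}\le C$, this completes the proof of (4.3).

*Step 2: a lower bound for $J_{n+1}$.* Let $\omega=d^2+\beta^2\le26$, with $\beta$ as in Lemma 4.1. We claim that
$$\lambda^{-r}w\,\xi^{2n+1}\ge c\,\omega\,(\sqrt\rho\,d)^{2n+1}\qquad\text{whenever }\xi\ge\sqrt\rho\,d. \tag{4.4}$$

If $\xi\le5$, then $\lambda\le6$, so $\lambda^{-r}\ge6^{-3}$. Lemma 4.1 gives $w\ge c\omega$, and (4.4) follows.

If $\xi>5$, then $\lambda=1+\xi$ and $\lambda^{-r}\ge c\xi^{-3}$. When $t>0$ we have $w\ge\xi^2/16$, so the left side of (4.4) is at least $c\xi^{2n}$. When $t=0$ it is at least $c\xi^{2n-2}$, and $n\ge1$. In both cases it is at least $c\,5^{2n+1}$. This proves (4.4), because $d\le5$ and $\omega\le26$.

Since $m$ is the mean of $\nu$, we have $\int\xi\,d\nu\ge|\int u\,d\nu|\ge d|\nu|$. It follows that
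$$\int_{\{\xi\ge\sqrt\rho\,d\}}\xi\,d\nu\ge(1-\sqrt\rho)\,d\,|\nu| .$$
Multiply (4.4) by $\xi$ and integrate to obtain
$$J_{n+1}(\nu,t,1)\ge c\,\omega\,(\sqrt\rho\,d)^{2n+2}|\nu|. \tag{4.5}$$

*Step 3: conclusion.* By (4.2) and Lemma 4.1, $\lambda^{-r}w\le C(1+t^2)\omega$ on $D$. So (4.3) and (4.5) give
$$\int_D\lambda^{-r}w\,\Gamma\,d\nu\le C(1+t^2)\,\omega\,(\rho d)^{2n+2}|\nu|\le C(1+t^2)\rho^{n+1}J_{n+1}(\nu,t,1).$$
By (4.3), the integral off $D$ is at most $(1+C\rho^n)J_{n+1}(\nu,t,1)$. Adding the two bounds gives (4.1). □

### 4.3 Exchanging a Long Step

A long step can be exchanged without loss, unless a fixed fraction of $\nu$ lies very near zero. Given $K\ge1$ and an integer $N\ge1$, we call $\nu$ *$(N,h)$-low* if
$$\nu\big((0,\lambda_*]\big)\ge\frac{|\nu|}{10},\qquad\text{where }\ \lambda_*=\frac1h\min\Big\{\frac1{16},\frac KN\Big\}.$$

**Lemma 4.3.** There is an absolute constant $K\ge1$ with the following property. If $hm<1/32$ and $\nu$ is not $(n+1,h)$-low, then for every $t\ge0$, (4.1) holds for some $h'>0$ with $\delta=0$.

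**Proof.** In this proof, $c$ and $C$ do not depend on $K$.

Since $\nu$ is not low, $m\ge0.9\lambda_*$. As $m<1/32$, this excludes $\lambda_*=1/16$, so $\lambda_*=K/(n+1)$. With $\tau=nm$ we obtain
$$n+1>28K,\qquad \tau\ge K/2,\qquad 1/m\le2n .$$

Take $h'=m^{1/n}<1$. This choice preserves the product of the steplengths. We have
$$n(1-h')\le\log(1/m)\le\log(2n).$$
So $h'\ge19/20$ if $K$ is large enough. The second part of (4.1) follows.

Put $G=u^{2n+2}-\Gamma$ and $z=\lambda/m$. We must show that $\int\lambda^{-r}wG\,d\nu\ge0$. We first estimate $G$ on three ranges.

*Range 1: $0<\lambda\le3m/2$.* Here $u\ge61/64$ and $0<u'<1$, and
$$\max\{|v'|,u'/4\}\le1-z/3\le\exp(-z/3).$$
Moreover, $1/u=1+\lambda/u$ and $u'/u=1+(1-h')\lambda/u$. Hence
$$\frac{\sqrt\Gamma}{u^{n+1}}\le\exp\Big(-\frac z3+\frac{z\,m\,(1+\log(1/m))}{u}\Big)\le\exp(-z/6).$$
The last step uses $m(1+\log(1/m))\le(1+\log32)/32<0.14$. Thus $\Gamma\le\exp(-z/3)\,u^{2n+2}$. Since $z\le3/2$, this gives
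$$G\ge\frac z6\,u^{2n+2}\ge0. \tag{4.6}$$

*Range 2: $\lambda\ge1/h'$.* Let $a_0=\lambda/m$ and $a_1=\dots=a_n=h'\lambda$. These numbers are at least $1$, and their geometric mean is $\lambda$. By the arithmetic-geometric mean inequality,
$$\prod_{i=0}^n(1-1/a_i)^{1/(n+1)}+\prod_{i=0}^n(1/a_i)^{1/(n+1)}\le1 .$$
Multiplying by $\lambda$ and rearranging gives $\prod_i(a_i-1)\le(\lambda-1)^{n+1}$. On this range $|v'|\ge|u'|$, so the last product equals $\sqrt\Gamma$. Therefore $G\ge0$.

*Range 3: $3m/2<\lambda<1/h'$.* Here $0<u'<1<z$ and $|v'|\le z$. Hence
$$-G\le\Gamma\le z^2\exp(-2nh'\lambda)\le z^2\exp(-1.9\,\tau z). \tag{4.7}$$

It remains to show that the gain (4.6) outweighs the loss (4.7). Put $\Lambda=m^{-r}(1+t^2m^2)$.

On Range 3 we have $\lambda<2$, so Lemma 4.1 gives $\lambda^{-r}w\le2\Lambda z^2$. If $\tau\ge2$, the function $z^4\exp(-1.9\tau z)$ decreases for $z\ge3/2$. Thus
$$\int_{\text{Range 3}}\lambda^{-r}wG\,d\nu\ge-C\Lambda\exp(-2.85\,\tau)\,|\nu|. \tag{4.8}$$

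Now let $S=(\lambda_*,5m/4]$, which lies in Range 1. Markov's inequality gives $\nu((0,5m/4])\ge|\nu|/5$. Since $\nu$ is not low, $\nu(S)\ge|\nu|/10$.

On $S$ we have $z\ge K/((n+1)m)\ge1/(2\tau)$. By Lemma 4.1,
$$\lambda^{-r}w\ge c\Lambda\min\{1,z^2\}\ge c\Lambda\tau^{-2}.$$
Also $u\ge123/128$ on $S$, so
$$u^{2n+2}\ge\exp\big(-(2n+2)\lambda/u\big)\ge\exp\big(-2.7(n+1)m\big)\ge c\exp(-2.7\,\tau).$$
With (4.6), these bounds give
$$\int_S\lambda^{-r}wG\,d\nu\ge c\Lambda\tau^{-3}\exp(-2.7\,\tau)\,|\nu|. \tag{4.9}$$

The sum of the right sides of (4.8) and (4.9) is positive once $\tau$ exceeds an absolute constant. Since $\tau\ge K/2$, a sufficiently large absolute $K$ ensures this. Outside Range 3 we have $G\ge0$, so the proof is complete. □

From now on $K$ is fixed as in Lemma 4.3. The next lemma shows that for a low measure no further exchange is needed.

**Lemma 4.4.** If $\nu$ is $(N,h)$-low and $t\ge0$, then
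$$\int\lambda^{-r}d\nu\le CJ_N(\nu,t,h).$$
If $r=3$, then also $\int\lambda^{-3}(1+t^2\lambda^2)\,d\nu\le CJ_N(\nu,t,h)$.

**Proof.** On $(0,\lambda_*]$ we have $u^{2N}\ge\exp(-2N\lambda/u)\ge\exp(-3K)$. By Lemma 4.1,
$$\int_{(0,\lambda_*]}\lambda^{-r}(1+t^2\lambda^2)\,d\nu\le CJ_N(\nu,t,1).$$
Since $\nu$ is low, every nonincreasing $\varphi\ge0$ satisfies
$$\int_{(\lambda_*,\infty)}\varphi\,d\nu\le9\,\varphi(\lambda_*)\,\nu((0,\lambda_*])\le9\int_{(0,\lambda_*]}\varphi\,d\nu .$$
Apply this to $\varphi=\lambda^{-r}$ and, when $r=3$, to $\varphi=\lambda^{-3}+t^2\lambda^{-1}$. □

### 4.4 The Convergence Theorem

> **Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $A$ be bounded, self-adjoint and positive semidefinite, and let $b$ be in its range. Let $\{x_k\}$ be generated by Algorithm 2.1, with either value of $p$, and let $q$ satisfy (2.1). For $k\ge2$ put
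> $$B_k=\begin{cases}\displaystyle\inf_{h>0}E_k(h)&\text{if the start is matched},\\[2mm] \displaystyle M^2\inf_{h>0}\big(E_{k-1}(h)+E_k(h)\big)&\text{otherwise},\end{cases}$$
> where $E_k(h)=\|(I-hA)^ke_0\|_q$ and $M=\max\{1,L/\alpha_0\}$. Then:
>
> 1. $\displaystyle\min_{0\le j\le k}\|e_j\|_q\le C\,B_k$.
> 2. If $q=p-1$, then $\|e_k\|_q\le C\,B_k$.
> 3. If $A\ge\mu I$ with $\mu>0$, and $\kappa=L/\mu$, then $\|e_k\|_q\le C\,\kappa^{(q-p+1)/2}B_k$.

**Proof.** Fix $k\ge2$ and $h>0$. We prove claims 1 and 2 together. Recall that $q=p-1$ means $r=3$.

*Matched start.* We have $E_k(h)^2=J_k(\nu_0,0,h)$. Suppose first that $\nu_0$ is $(k,h)$-low. Lemma 4.4 gives $\|e_0\|_q\le CE_k(h)$. If $q=p-1$, then (3.1) with steplength zero gives $\|e_k\|_q\le\|e_0\|_q$. Both required bounds therefore hold for this $h$.

Suppose that $\nu_0$ is not $(k,h)$-low. We construct steplengths $h_0,h_1,\dots$ and write
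$$N_j=k-1-j,\qquad \Phi_j=J_{N_j}(\nu_j,t_j,h_j).$$
The construction will maintain
$$t_j/h_j\le64(N_j+1). \tag{4.10}$$

One of Lemmas 4.2 and 4.3 applies to $\nu_0$ with $t=0$ and $n=k-1\ge1$. Call the resulting steplength $h_0$. The mean of $\nu_0$ is $1/t_0$, so (4.1) gives $\Phi_0\le CE_k(h)^2$ and (4.10) for $j=0$.

Suppose that $h_j$ has been defined. We stop if $N_j=0$, or if $N_j\ge1$ and $\nu_j$ is $(N_j,h_j)$-low. Otherwise one of Lemmas 4.2 and 4.3 applies to $(\nu_j,t_j,h_j)$ with $n=N_j-1$. Call the resulting steplength $h_{j+1}$.

The mean of $\nu_j$ is $1/t_{j+1}$, so (4.10) holds for $j+1$. By Lemma 2.1 and the inequality $(1-t_j\lambda)^2\le w_{t_j,h_j}$,
$$\Phi_{j+1}=\int\lambda^{-r}\,\Gamma\,(1-t_j\lambda)^2\,d\nu_j\le\int\lambda^{-r}\,\Gamma\,w_{t_j,h_j}\,d\nu_j .$$
Now (4.1) and (4.10) give
$$\Phi_{j+1}\le\big(1+C(N_j+1)^2\rho^{N_j}\big)\Phi_j. \tag{4.11}$$

The integers $N_j$ are distinct, and the product $\prod_{N\ge1}(1+C(N+1)^2\rho^N)$ converges. So at the index $j\le k-1$ at which we stop,
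$$\Phi_j\le CE_k(h)^2 .$$
There are two ways to stop.

- If $N_j=0$, then $j=k-1$ and
$$\|e_k\|_q^2=\int\lambda^{-r}(1-t_j\lambda)^2d\nu_j\le\Phi_j .$$
- If $\nu_j$ is low, Lemma 4.4 gives $\|e_j\|_q^2\le C\Phi_j$. When $q=p-1$, the second part of Lemma 4.4 and (3.2) also give $\|e_k\|_q^2\le C\Phi_j$.

Taking the infimum over $h$ proves claims 1 and 2 for a matched start.

*Arbitrary start.* Put $h_0=h$. On $(0,L]$ we have $|1-t_0\lambda|\le M$, so $w_{t_0,h}\le M^2+(1-h\lambda)^2$. Hence
$$\Phi_0\le M^2E_{k-1}(h)^2+E_k(h)^2 .$$
Continue the construction from $h_0$ as above. The only change is that (4.10) may fail for $j=0$.

The ratio $t_0/h_0$ matters only if Lemma 4.2 is used at that index. In that case the mean $m$ of $\nu_0$ satisfies $1/h\le32m\le32L$, so $t_0/h\le32M$. The factor in (4.11) for $j=0$ is therefore replaced by at most $CM^2$. At the stopping index,
$$\Phi_j\le CM^4\big(E_{k-1}(h)+E_k(h)\big)^2 ,$$
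and we conclude as before.

*Claim 3.* Put $s=(q-p+1)/2\ge0$. Every vector $e$ satisfies
$$\mu^{s}\|e\|_{p-1}\le\|e\|_q\le L^{s}\|e\|_{p-1}.$$
Apply claim 2 in the norm $\|\cdot\|_{p-1}$, and convert both sides with these inequalities. □

Claim 1 can be read as a bound on iteration counts. Suppose that some constant steplength reaches accuracy $\varepsilon/C$ in $k\ge2$ iterations. Then Algorithm 2.1, with a matched start, reaches accuracy $\varepsilon$ in at most $k$ iterations.

## Chapter 5. Convergence Rates and Sharpness

### 5.1 Rates of Convergence

Each choice of $h$ in Theorem 4.1 gives a rate. Let $A\ge\mu I$ with $\mu>0$, and take $h=2/(\mu+L)$. For every $\alpha_0>0$ and $k\ge2$, claim 3 gives
$$\|e_k\|_q\le CM^2\kappa^{(q-p+1)/2}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k-1}\|e_0\|_q .$$
This contains Raydan's theorem. We may first restrict $A$ to the smallest closed invariant subspace containing $e_0$, so it also contains the bounds of [11] quoted in Chapter 1.

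Other choices of $h$ give bounds in which the condition number plays no part.

**Corollary 5.1.** Under the hypotheses of Theorem 4.1, let the start be matched and let $k\ge2$.

1. Let $0<\lambda_-\le\lambda_+$. Suppose that the spectral component of $e_0$ outside $[\lambda_-,\lambda_+]$ has $q$-norm at most $\eta\|e_0\|_q$. With $R=\max\{1,\,2L/(\lambda_-+\lambda_+)-1\}$,
$$\min_{j\le k}\|e_j\|_q\le C\Big[\Big(\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\Big)^k+\eta R^k\Big]\|e_0\|_q .$$
2. If $s>0$ and $\|e_0\|_{q-2s}<\infty$, then
$$\min_{j\le k}\|e_j\|_q\le C\,(sL/k)^{s}\,\|e_0\|_{q-2s}.$$

**Proof.** For claim 1 take $h=2/(\lambda_-+\lambda_+)$. Then $|1-h\lambda|$ is at most $(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$ on the interval, and at most $R$ on $(0,L]$. For claim 2 take $h=1/L$, and use $\lambda^s(1-\lambda/L)^k\le\lambda^s\exp(-k\lambda/L)\le(sL/k)^s$. □

Claim 1 holds for all intervals at once, and it allows outlying spectrum on both sides. The best iterate obeys the bound belonging to a cluster until the term $\eta R^k$ takes over, although the method is never told where the cluster is.

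### 5.2 Sharpness of the Comparison

In the following examples the start is matched and $q$ is any value allowed by (2.1). We specify $x_0$ through $\nu_0$, and $\delta_a$ denotes the unit mass at $a$.

**Example 5.1 (the competitor cannot be given an extra step or a second steplength).** Let $A=\operatorname{diag}(1,\kappa)$ with $\kappa>1$, and let $\nu_0=\delta_1+\delta_\kappa$. This is the balanced orbit of [9, Example 5.1], [7] and [11].

By induction, $\alpha_j=(1+\kappa)/2$ for every $j$. So Algorithm 2.1 is itself a constant steplength method here, and
$$\|e_j\|_q=\gamma^j\|e_0\|_q,\qquad \gamma=\frac{\kappa-1}{\kappa+1}.$$
It follows that
$$\min_{j\le k}\|e_j\|_q\ge\gamma^{-1}\inf_{h>0}E_{k+1}(h).$$
Since $\gamma\to0$ as $\kappa\to1$, the quantity $E_k$ in Theorem 4.1 cannot be replaced by $E_{k+1}$.

The two steplengths $1$ and $1/\kappa$ solve this problem exactly. So the theorem also cannot be extended to competitors that use two different steplengths.

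**Example 5.2 (the power of $\kappa$ in claim 3 is necessary).** Let $A=\operatorname{diag}(1,\kappa)$ with $\kappa>1$, and let $\nu_0=\delta_1+\kappa^{-1}\delta_\kappa$. Then $\alpha_0=\alpha_1=2\kappa/(\kappa+1)$, and $1-\kappa/\alpha_0=-(\kappa-1)/2$. Hence
$$\|e_2\|_q^2\ge\frac{(\kappa-1)^4}{16\,\kappa^{r+1}},\qquad E_2(1/\kappa)^2=\frac{(\kappa-1)^4}{\kappa^4}.$$
Since $3-r=q-p+1$, we obtain
$$\|e_2\|_q\ge\tfrac14\,\kappa^{(q-p+1)/2}B_2 .$$
In particular, for $q>p-1$ the minimum over $j$ in claim 1 cannot be dropped.

**Example 5.3 (the constant exceeds one).** Let $A=\operatorname{diag}(1,1+\varepsilon)$ and $\nu_0=8\delta_1+\delta_{1+\varepsilon}$. Then $\alpha_0=\alpha_1=1+\varepsilon/9$. Take $h=1/(1+\varepsilon/3)$. As $\varepsilon\to0$,
$$\frac{\|e_2\|_q^2}{E_2(h)^2}\longrightarrow\frac{(8+8^4)/9^4}{(8+2^4)/3^4}=\frac{19}9 .$$
For small $\varepsilon$, the iterate $x_2$ is the best of $x_0,x_1,x_2$. So the constant in Theorem 4.1 is at least $\sqrt{19}/3$.

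Since $hL\to1$, this example also shows that the range $h\le1/L$ in (3.1) cannot be enlarged to $h\le a/L$ for any $a>1$.

## Chapter 6. Concluding Remarks

On a convex quadratic, with a matched start and $k\ge2$, the best of the Barzilai and Borwein iterates $x_0,\dots,x_k$ is as accurate as $k$ steps of any constant steplength, up to an absolute factor. The equality of the worst-case rates of the two methods thus reflects a comparison that holds on each problem separately. The examples of Chapter 5 show that the iteration index and the power of $\kappa$ for the last iterate cannot be improved, and that competitors with two steplengths cannot be admitted.

The constant produced by our proof is far too large for numerical use, whereas our lower bound for it is only $\sqrt{19}/3$. The constant is exactly one in the restricted setting of (3.1). Finding its true size in general remains open.

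The theorem limits how far the method can fall behind a constant steplength. It does not explain why the method is usually far ahead. By Example 5.1, such an explanation must exclude some starting points.

Finally, our exchange argument keeps track of a single steplength that has been computed but not yet used. We have not proved a corresponding result for longer delays, or for rules that switch between the two steplengths.
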